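# THE REACH OF ONE PIXEL IN TV-ICE DENOISING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the stability of TV-ICE, the variant of Total Variation denoising based on iterated conditional expectations. The posterior mode (ROF) and the posterior mean (TV-LSE) are nonexpansive in $\ell^2$. We show that on a periodic grid TV-ICE never is, and we determine by how much it fails. With side $n$, dimension $d$, regularization weight $\lambda$ and noise parameter $\sigma$, its Lipschitz constant in $\ell^r$ is $\min(n,1+\lambda^2/\sigma^2)^{d/r}$, up to factors depending only on $d$. For small $\sigma/\lambda$, this order is attained on a faint texture, where changing one pixel raises the output by a fixed fraction of $\lambda$ up to a distance of order $\lambda^2/\sigma^2$. On images of that size, made of a Lipschitz component and a sufficiently faint periodic texture, ROF and TV-LSE converge to the Lipschitz component as $\sigma/\lambda\to0$. TV-ICE converges instead to the solution of a first-order Hamilton–Jacobi equation.

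**Index Terms**— image denoising; total variation; iterated conditional expectation; Lipschitz constant; homogenization.

## 1. INTRODUCTION

The Total Variation (TV) model of Rudin, Osher and Fatemi (ROF) [1] selects the mode of a posterior distribution. The mean of that distribution, called TV-LSE [2], avoids staircasing but is costly to compute. Following an idea from [3], Louchet and Moisan [4] introduced TV-ICE, the image in which every pixel equals its conditional mean given the others. It is computed by a fast iteration, was very close to TV-LSE in their experiments, and has been extended to Poisson noise [5].

ROF and TV-LSE are both nonexpansive in $\ell^2$ [2, 6], so neither can amplify the energy of a perturbation. Lipschitz bounds also underlie the use of denoisers inside reconstruction algorithms [7]. The analysis of TV-ICE in [4] takes place in $\ell^\infty$, a norm that does not distinguish one modified pixel from a shift of the whole image. We therefore ask *how much of the TV-ICE output a single pixel can move*. Near a constant image, and for small $\sigma/\lambda$, the method acts as a convolution of width about $\lambda/\sigma$, which dilutes the perturbation. We shall see that a texture can carry it over $\lambda^2/\sigma^2$ pixels, with an amplitude that does not vanish as $\sigma\to0$.

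To our knowledge, this question has not been studied. Among other denoisers, non-local means can be expansive [8], as is any row-stochastic linear filter that is not doubly stochastic [9]. Conditional mean updates without a data term appear in Chatterjee's work on surface growth [10], and scaling limits of general monotone rules are obtained in [11]. There, first-order equations arise for rules that move linear functions. TV-ICE leaves linear functions unchanged, and its first-order term is created by the texture. The underlying mechanism is the drift of a random walk with periodic asymmetric rates [12]. We also use the convergence method of Barles and Souganidis [13] and the perturbed test functions of Evans [14]; see [15] for a related lattice homogenization.

In Section 2, we determine the order of the Lipschitz constant of TV-ICE on periodic grids. We also prove that this constant exceeds 1 for all parameters and every finite $r$, and that for small $\sigma$ two adjacent pixels can carry almost all of the Jacobian. Section 3 identifies the large-scale equation solved by TV-ICE on faint periodic textures.

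## 2. STABILITY OF TV-ICE

### 2.1. The three denoisers

Let $\Omega=(\mathbb Z/n\mathbb Z)^d$, with $d\ge1$ and $n\ge3$. We write $|x|$ for the graph distance from $x$ to $0$, and $\langle\cdot\rangle$ for the average of a periodic function. Let $\mathcal E=\{\pm e_1,\dots,\pm e_d\}$, $\nabla_eu(x)=u(x+e)-u(x)$ and $\nabla u=(\nabla_eu)_{e\in\mathcal E}$. Given an image $v$ and $\lambda,\sigma>0$, the posterior density is

$$\pi(u)\propto\exp\Big(-\frac{\|u-v\|_2^2+\lambda TV(u)}{2\sigma^2}\Big),\qquad TV(u)=\frac12\sum_{x,e}|\nabla_eu(x)|.$$

Its mode is $\hat u_{\rm ROF}$ and its mean is $\hat u_{\rm LSE}$. By [4, Theorem 1], whose argument does not depend on $d$, there is a unique image $\hat u_{\rm ICE}$ such that

$$\forall x\in\Omega,\quad \hat u_{\rm ICE}(x)=\mathbb E_\pi\big(u(x)\,\big|\,u(y)=\hat u_{\rm ICE}(y)\text{ for all }y\ne x\big).$$

We denote it by $D(v)$.

### 2.2. The reach of a pixel and the Lipschitz constant

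For $1\le r\le\infty$, set

$$L_r=\sup_{v\ne v'}\frac{\|D(v)-D(v')\|_r}{\|v-v'\|_r},\qquad R=1+2d\,\frac\lambda\sigma+2d^2\frac{\lambda^2}{\sigma^2}.$$

**Theorem 1**

*(i) For every image $v$, every $t\in\mathbb R$ and every $x\in\Omega$,*

$$|D(v+t\mathbf 1_{\{0\}})(x)-D(v)(x)|\le|t|\,e^{-2|x|/R}.$$

*(ii) For every $\alpha>0$ there is $c=c(d,\alpha)>0$ with the following property. For all $n$ and $\lambda$, there is an image $v_*$ with $\|v_*\|_\infty\le\alpha\lambda$ such that, for all $\sigma\le c\lambda$,*

$$D(v_*+\alpha\lambda\mathbf 1_{\{0\}})(x)-D(v_*)(x)\ge c\lambda\qquad\text{whenever }|x|\le cR.$$

*(iii) There is $c_d>0$ such that, for all $n,\lambda,\sigma$ and $r$,*

$$c_d\min(n,R)^{d/r}\le L_r\le\min(n,R)^{d/r}.$$

For large two-dimensional images, $L_2$ is thus of order $1+\lambda^2/\sigma^2$.

The theorem also limits the approximation of TV-ICE by convex models. In (ii), suppose that $dn\le cR$, so that the whole output moves. By the triangle inequality, every $\ell^2$-nonexpansive denoiser then differs from TV-ICE, on one of the two images, by at least $(c-\alpha n^{-d/2})\lambda/2$ in root mean square.

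### 2.3. The inverse operator of TV-ICE

Multiplying $v$, $\lambda$ and $\sigma$ by a common positive factor multiplies $D(v)$ by that factor. From now on we therefore take $\lambda=2$ and write $\varepsilon=\sigma^2$; in general units, $\varepsilon=4\sigma^2/\lambda^2$. For $\varepsilon\ge0$, $h\in\mathbb R$ and $p\in\mathbb R^{\mathcal E}$, let

$$g(z)=\exp\Big(-\frac{\varepsilon z^2}2-hz-\sum_e|z-p_e|\Big).\tag{1}$$

When $g$ is integrable, $Z$ denotes a random variable with density proportional to $g$.

**Lemma 1** *There is a unique $h=H_\varepsilon(p)$ such that $\mathbb EZ=0$. It satisfies $|h|<2d$, is symmetric in the coordinates of $p$, and vanishes if $p_{-e}=-p_e$ for all $e$. The functions $H_\varepsilon$ and $q_e^\varepsilon=\partial H_\varepsilon/\partial p_e$ are jointly continuous in $\varepsilon\ge0$ and $p$. Moreover,*

$$q^\varepsilon_e=\frac{2\int_{p_e}^\infty zg}{\int z^2g}>0,\qquad \sum_eq^\varepsilon_e=\frac1{\mathbb EZ^2}-\varepsilon\le\bar q:=4d^2+2d\sqrt\varepsilon.\tag{2}$$

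**Proof** The derivative of $\mathbb EZ$ in $h$ is $-\operatorname{Var}Z<0$. If $\varepsilon=0$, then $g$ is integrable exactly when $|h|<2d$, and $\mathbb EZ\to\mp\infty$ as $h\to\pm2d$. If $\varepsilon>0$, the identity $\int g'=0$ reads

$$\varepsilon\,\mathbb EZ+h+\sum_e\mathbb E\operatorname{sign}(Z-p_e)=0,$$

so $\mathbb EZ$ again changes sign in $(-2d,2d)$. The symmetries follow from uniqueness.

By dominated convergence, $\int zg$ and its first derivatives in $(h,p)$ are continuous in $(\varepsilon,h,p)$ for $|h|<2d$. The implicit function theorem gives the regularity and

$$q_e^\varepsilon=\mathbb E[Z\operatorname{sign}(Z-p_e)]/\mathbb EZ^2.$$

Since $Z$ is centered, this is the first formula in (2), and it is positive.

Put $q=\sum_eq^\varepsilon_e$. The identity $\int(zg)'=0$ gives $(\varepsilon+q)\mathbb EZ^2=1$. By the Cauchy–Schwarz inequality, $q\le2d(\mathbb EZ^2)^{-1/2}=2d\sqrt{\varepsilon+q}$, hence $q\le\bar q$. □

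To an image $w$ we associate the continuous-time random walk on $\Omega$ with generator

$$Q_\varepsilon^w\phi(x)=\sum_eq_e^\varepsilon(\nabla w(x))\,\nabla_e\phi(x).$$

**Lemma 2** *The map $D$ is the inverse of*

$$T(u)=u-H_\varepsilon(\nabla u/\varepsilon).\tag{3}$$

*If $T(u)\le v+t$ for a constant $t$, then $u\le D(v)+t$, and likewise with reversed inequalities. The map $D$ is $\mathcal C^1$, with Jacobian $J=\varepsilon(\varepsilon I-Q^w_\varepsilon)^{-1}$, where $w=D(v)/\varepsilon$.*

**Proof** Write the value at $x$ as $u(x)+\varepsilon z$, the other pixels being fixed to $u$. The conditional density of $z$ is proportional to (1), with $h=u(x)-v(x)$ and $p=\nabla u(x)/\varepsilon$. This proves that $D=T^{-1}$.

At a maximum point of $u-D(v)$, we have $\nabla u\le\nabla D(v)$. As $H_\varepsilon$ is increasing, $u-D(v)\le T(u)-v$ at that point. Minimum points are treated in the same way. Finally, $T'(u)=I-Q_\varepsilon^{u/\varepsilon}/\varepsilon$ is strictly diagonally dominant, so the inverse function theorem applies. □

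Thus $J(x,\cdot)$ is the law of the walk started at $x$ and stopped at an independent exponential time of mean $1/\varepsilon$. In particular $L_\infty=1$. On a constant image the walk is symmetric, and for small $\varepsilon$ it travels a distance of order $\varepsilon^{-1/2}$. We now build an image on which it drifts towards the origin.

### 2.4. A texture that steers the walk

In this subsection $\varepsilon=0$. By (2), $q_e^0=\omega\,\tilde q_e$, where

$$\tilde q_e(p)=\int_{p_e}^\infty zg\Big/\int_0^\infty zg$$

and $\omega(p)$ is positive, continuous and independent of $e$.

**Lemma 3** *Let $\Gamma(a,b)=\int_0^az|z-b|\,dz$. If $\max_e|p_e|\le\eta$, then as $\eta\to0$,*

$$\tilde q_e(p)=1-2d^2p_e^2+4d^2\sum_{f\in\mathcal E}\Gamma(p_e,p_f)+O(\eta^4).\tag{4}$$

**Proof** Both $h=H_0(p)$ and $S=\sum_fp_f$ are $O(\eta)$. For $|z|>\eta$, we have $g(z)=e^{-hz-2d|z|+S\operatorname{sign}z}$. Since $Z$ is centered,

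$$2\int_0^\infty zg=\int|z|g=\frac{e^S}{(2d+h)^2}+\frac{e^{-S}}{(2d-h)^2}+O(\eta^2)=\frac1{2d^2}+O(\eta^2).$$

For $|z|\le\eta$, we have $g(z)=1-\sum_f|z-p_f|+O(\eta^2)$. It remains to insert both estimates in $\tilde q_e=1-\int_0^{p_e}zg\big/\int_0^\infty zg$. □

The drift will come from the cubic term. Let $(\xi_j)$ be the 6-periodic sequence

$$0,\ 2,\ 1,\ 0,\ -2,\ -1,\ \dots$$

For $s\in[0,1]^d$ and $y\in\mathbb Z^d$, define

$$p^s_{e_k}(y)=\eta s_k\xi_{y_k},\qquad p^s_{-e_k}(y)=-\eta s_k\xi_{y_k-1}.$$

These are the increments of a sum of $d$ stripe patterns.

**Lemma 4** *For small $\eta$, there is a unique pair formed by a 6-periodic function $\chi_s$ of zero mean and a number $\beta(s)$ such that*

$$\forall y,\quad\sum_e\tilde q_e(p^s(y))\big(s\cdot e+\nabla_e\chi_s(y)\big)=\beta(s).\tag{5}$$

*The function $\chi_s$ is continuous in $s$, and does not depend on $y_k$ when $s_k=0$. Uniformly in $s$,*

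$$\chi_s=O(\eta^2),\qquad\beta(s)=-\frac{4d^2}3\,\eta^3\sum_ks_k^4+O(\eta^4).\tag{6}$$

**Proof** By (4), the linear part of (5) is an $O(\eta^2)$ perturbation of the invertible map $(\chi,\beta)\mapsto\Delta\chi-\beta$, where $\Delta$ is the discrete Laplacian. The source term is $O(\eta^2)$. This gives existence, uniqueness, continuity and $\chi_s=O(\eta^2)$. When $s_k=0$, the system is invariant under translation by $e_k$, and so is $\chi_s$. Averaging (5) gives

$$\beta(s)=\sum_ks_k\big\langle\tilde q_{e_k}(p^s)-\tilde q_{-e_k}(p^s)\big\rangle+O(\eta^4).$$

Fix $k$, and put $a=\eta s_k\xi_{y_k-1}$ and $b=\eta s_k\xi_{y_k}$. Any expression $F(b)-F(a)$ has zero average in $y_k$. This disposes of the quadratic terms of (4).

For $l\ne k$, averaging the terms $f=\pm e_l$ in $y_l$ gives $F(b)-F(-a)$, where

$$F(t)=\frac16\sum_{j=0}^5\big(\Gamma(t,\eta s_l\xi_j)+\Gamma(t,-\eta s_l\xi_j)\big).$$

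Since $\Gamma(-a,-b)=\Gamma(a,b)$, the function $F$ is even, and these terms also average to zero.

The terms $f=\pm e_k$ give $\Gamma(b,b)-\Gamma(a,a)+\Gamma(b,-a)-\Gamma(a,-b)$. Here $ab\ge0$, so $\Gamma(b,-a)=|b|^3/3+|a|b^2/2$. The only part that does not telescope is

$$\tfrac12|ab|\,(|b|-|a|).$$

It equals $-\eta^3s_k^3$ at two of the six sites and vanishes at the other four. This proves (6). □

**Lemma 5** *For every small enough $\eta>0$, there is $C=C(d,\eta)$ such that, for every $n\ge3$, there are images $w$ and $\phi$ with*

$$|w|\le C,\qquad|\nabla_ew|\le2\eta,\qquad|\nabla_e\phi|\le C,\qquad\phi\ge\phi(0)=0,$$

*and $Q_0^w\phi\le-2$ on $\Omega\setminus\{0\}$.*

**Proof** Let $M$ be a large integer, and suppose first that $N=\lfloor n/2\rfloor>M$. For $x\in\Omega$, let $y_k\in\{0,\dots,N\}$ be the distance from $x_k$ to $0$. Put $\zeta_j=\min(j/M,1)$ and $s_k=\zeta_{y_k}$, and define

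$$w(x)=\eta\sum_k\sum_{0\le j<y_k}\zeta_j\xi_j,\qquad\phi_0(x)=\sum_k\sum_{0\le j<y_k}\zeta_j+\chi_s(y).$$

Then $|\nabla_ew|\le2\eta$ and $|\nabla_e\phi_0|\le2$. Since $\xi$ has zero mean, $w$ is bounded independently of $n$. Let $\tilde Q$ be the generator with rates $\tilde q_e(\nabla w)$.

Consider a point where all $y_k<N$. By reflection symmetry, we may assume $x=y$. As $M\to\infty$, uniformly in $x$ and $n$,

$$\nabla_ew(x)=p_e^s(y)+o(1),\qquad\nabla_e\phi_0(x)=s\cdot e+\nabla_e\chi_s(y)+o(1),$$

where $s$ is frozen at its value at $x$. Indeed, $s$ varies by at most $1/M$ between neighbors, and $\chi_s$ is uniformly continuous in $s$. The reflection at $y_k=0$ causes no error, because there $s_k=0$ and $\chi_s$ does not depend on $y_k$. By (5),

$$\tilde Q\phi_0(x)=\beta(s)+o(1).$$

Now consider a point where some $y_k=N$. Along such an axis, the two increments of the double sum in $\phi_0$ add up to at most $-1$. Along any other axis, they add up to at most $1/M$. Since $\tilde q_e=1+O(\eta^2)$ and $\chi_s=O(\eta^2)$, we get

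$$\tilde Q\phi_0(x)\le-1+d/M+O(\eta^2).$$

Outside $B=\{x:\max_ky_k<M\}$, some $s_k$ equals 1. Using (6), we fix $\eta$ small and then $M$ large, and obtain $Q_0^w\phi_0\le-c<0$ outside $B$, with $c$ independent of $n$. If $N\le M$, we take instead $w=\phi_0=0$ and $B=\Omega$.

It remains to shrink $B$ to one pixel. Let $G(x)$ be the expected time spent in $B$ before hitting $0$ by the walk started at $x$. Then $Q_0^wG=-\mathbf 1_B$ off the origin. The jump rates lie between two positive constants, and the diameter of $B$ is bounded. Hence, from any point of $B$, the walk hits $0$ within unit time with probability at least some $c'>0$ independent of $n$. The maximum of $G$ is attained in $B$, so the Markov property gives $\max G\le1+(1-c')\max G$. Thus $G\le1/c'$.

For a large constant $C'$, we then have $Q_0^w(\phi_0+C'G)\le-c$ off the origin. Let $\phi$ be $(2/c)(\phi_0+C'G)$ minus its value at $0$. At a minimum point of $\phi$ we have $Q_0^w\phi\ge0$, so that point is the origin, and $\phi\ge0$. □

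### 2.5. Proof of Theorem 1

(i) To go from $x$ to $y$, the walk must make at least $|x-y|$ jumps before being stopped. By (2), each further jump occurs with conditional probability at most $\rho=\bar q/(\bar q+\varepsilon)$. Since $R=1+2\bar q/\varepsilon$,

$$0\le J(x,y)\le\rho^{|x-y|},\qquad\rho=\frac{R-1}{R+1}\le e^{-2/R}.\tag{7}$$

Integrating $J$ along a segment proves (i).

(ii) Apply Lemma 5 with $4d^2\eta\le\alpha$, and set

$$v_*=-H_0(\nabla w).$$

By (2), $\|v_*\|_\infty\le8d^2\eta\le2\alpha$. Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $x$ and $n$. Since $H_\varepsilon\to H_0$ uniformly on compact sets, $T(\varepsilon w)=v_*+o(1)$. Lemma 2 gives $D(v_*)=o(1)$.

The functions $q_e^0$ are uniformly continuous on compact sets. By Lemma 5, we can therefore fix $0<\tau\le\alpha$, independently of $n$, such that

$$H_0(\nabla w-\tau\nabla\phi)-H_0(\nabla w)\ge\begin{cases}\tau&\text{if }x\ne0,\\-\alpha&\text{if }x=0.\end{cases}$$

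As $\phi\ge0$, the image $u=\tau+\varepsilon(w-\tau\phi)$ satisfies $T(u)\le v_*+2\alpha\mathbf 1_{\{0\}}+o(1)$. Lemma 2 and the bound $\phi(x)\le C|x|$ now yield

$$D(v_*+2\alpha\mathbf 1_{\{0\}})(x)-D(v_*)(x)\ge\tau(1-C\varepsilon|x|)-o(1).$$

This is at least $\tau/4$ when $\varepsilon$ is small and $|x|\le1/(2C\varepsilon)$. Since $R=O(1/\varepsilon)$, (ii) follows.

(iii) The rows of $J$ sum to 1. Its columns sum to at most $n^d$ and, by (7), to at most $\big(\frac{1+\rho}{1-\rho}\big)^d=R^d$. Jensen's inequality gives $\|Jf\|_r^r\le\min(n,R)^d\|f\|_r^r$ for finite $r$, hence the upper bound.

For the lower bound, take $\alpha=1$ in (ii). The number of pixels with $|x|\le cR$ is at least a constant times $\min(n,R)^d$, which settles the case $\sigma\le c\lambda$. Otherwise $R$ is bounded, and $L_r\ge1$ because $D$ fixes constant images. □

### 2.6. Loss of nonexpansiveness and concentration of the Jacobian

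Theorem 1 leaves open whether $L_r=1$ for some parameters, and its lower bound has no explicit constant. The next result addresses both points.

**Theorem 2**

*(i) For all $n\ge3$ and $\lambda,\sigma>0$, there is an image whose mean gray level is changed by $D$. Moreover, $L_r>1$ for every $r<\infty$.*

*(ii) Fix $n$, $\lambda$, two adjacent pixels $x^0,x^1$ and $\delta>0$. For every small enough $\sigma$, there is an image at which $|J(x,x^i)-\frac12|<\delta$ for all $x\in\Omega$ and $i=0,1$. Consequently,*

$$(|\Omega|/2)^{1/r}\le\liminf_{\sigma\to0}L_r\le|\Omega|^{1/r}.$$

We first compute the effect of TV-ICE on stripes, in a form that will also serve in Section 3. For $b\in\mathbb R$ (with $b=0$ if $d=1$), let

$$W(z)=\exp\big(-\varepsilon z^2/2-2(d-1)|z|-2\max(|z|,|b|)\big).$$

Let $\kappa_1,\kappa_2,\kappa_3$ be the first three cumulants of the law on $(0,\infty)$ with density proportional to $zW(z)$, and put

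$$\gamma_\varepsilon(b)=\frac{\kappa_3}{6\kappa_1}.$$

**Lemma 6** *Fix $\varepsilon\ge0$. On $\mathbb Z^d$, let $w(x)=\chi(x_1)+bx_2$, where $\chi$ is periodic with increments bounded by $\eta$, and let $h=H_\varepsilon(\nabla w)$. Then, uniformly for bounded $b$,*

$$h=\Delta\chi/\kappa_1+O(\eta^3),\qquad\langle h\rangle=-\gamma_\varepsilon(b)\langle h^3\rangle+O(\eta^4).$$

*Moreover, $\gamma_\varepsilon(0)>0$.*

**Proof** By Lemma 1, $h=O(\eta)$. Write $p_\pm=\nabla_{\pm e_1}w$, $S=p_++p_-$ and $A(h)=\int_0^\infty ze^{-hz}W(z)\,dz$. The function $|z-p_\pm|-|z|+p_\pm\operatorname{sign}z$ equals $2|z-p_\pm|$ between $0$ and $p_\pm$, and vanishes elsewhere. Therefore

$$0=\int zg=e^SA(h)-e^{-S}A(-h)-\tfrac13W(0)(p_+^3+p_-^3)+O(\eta^4).$$

We divide by $e^{-S}A(-h)$, take logarithms and expand $\log A$ in cumulants. With $c=W(0)/(6A(0))$, this gives

$$\kappa_1h+\tfrac16\kappa_3h^3=(p_+-cp_+^3)+(p_--cp_-^3)+O(\eta^4).$$

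Since $p_-(x)=-p_+(x-e_1)$, the two brackets have opposite averages. Both expansions follow.

For $b=0$, the density is proportional to $e^{-\Psi}$, and $\Psi'(z)=\varepsilon z+2d-1/z$ is strictly concave. The polynomial

$$P(z)=(z-\kappa_1)^2-(\kappa_3/\kappa_2)(z-\kappa_1)-\kappa_2$$

is orthogonal to affine functions for this law, so it has two positive roots. Subtracting from $\Psi'$ its affine interpolant at these roots shows that $\mathbb E[\Psi'P]<0$. Integration by parts gives $\mathbb E[\Psi'P]=\mathbb E[P']=-\kappa_3/\kappa_2$, hence $\kappa_3>0$. □

**Proof of Theorem 2** (i) Apply Lemma 6 with $b=0$ and $\chi=\eta\mathbf 1_{n\mathbb Z}$. Then $\langle h^3\rangle\sim-6\eta^3/(n\kappa_1^3)$, so $\langle h\rangle\ne0$ for small $\eta$. The image $v=\varepsilon w-h$ satisfies $D(v)=\varepsilon w$, and its mean is changed.

If $L_r\le1$, comparing $v+t$ with the zero image gives $\|D(v)+t\|_r\le\|v+t\|_r$ for every constant $t$. For finite $r$, letting $t\to\pm\infty$ forces $\langle D(v)\rangle=\langle v\rangle$, a contradiction.

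(ii) With $\varepsilon=0$, the proof of Lemma 1 defines jump rates for any positive number of neighbors. Enumerate the pixels as $x^0,x^1,x^2,\dots$, each after the first being adjacent to an earlier one. We construct $w$ on the successive induced subgraphs. On the first edge we take $w=0$, and the stationary law is $(\frac12,\frac12)$. We claim that adding a pixel with a large enough value $t$ changes the stationary law arbitrarily little.

At an old neighbor of the new pixel, a new coordinate $p\to+\infty$ appears in (1). Since $|z-p|=p-z+2(z-p)_+$, dominated convergence and monotonicity in $h$ show that $h-1$ tends to the old value of $h$. Hence the rates along old edges tend to their old values. By (2), the rate towards the new pixel is $O(e^{-ct})$ for some $c>0$.

At the new pixel, of degree $k$, the variable $Z+t$ has mean $t$ and density proportional to $\exp(-hz-\sum_y|z-w(y)|)$, the sum being over its neighbors. Thus $h\to-k$. This function is a fixed multiple of $e^{-(h+k)z}$ beyond the largest $w(y)$, and it has a uniformly exponential left tail. It follows that $t\sim1/(h+k)$ and $\operatorname{Var}Z\sim t^2$. By (2), the total exit rate is asymptotic to $t^{-2}$.

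In the stationary state, the flux out of the new pixel equals the flux into it, which is $O(e^{-ct})$. Its mass therefore tends to zero. Every limit of the stationary laws then solves the old balance equations, which proves the claim.

We obtain an image $w$ on $\Omega$ for which the stationary law $\mu$ of $Q_0^w$ satisfies $|\mu(x^i)-\frac12|<\delta$. At $v=T(\varepsilon w)$, we have $JQ_\varepsilon^w=\varepsilon(J-I)\to0$ and $Q_\varepsilon^w\to Q_0^w$. Hence every row of $J$ converges to $\mu$. Applying $J$ to $\mathbf 1_{\{x^0,x^1\}}$ and letting $\delta\to0$ gives the lower bound on $L_r$. The upper bound is in Theorem 1. □

## 3. TRANSPORT BY PERIODIC TEXTURES

We now describe TV-ICE at the scale found in Theorem 1. We keep $\lambda=2$ and take $\sigma^2=1/n$, so that the side of the image is $\lambda^2/(4\sigma^2)$. The data are

$$v_n(x)=V(x/n)+\theta(x).$$

Here $V$ is $K$-Lipschitz for the $\ell^1$ distance on the unit torus. The texture $\theta$ is $m$-periodic in each variable and has zero mean, and $n\to\infty$ along multiples of $m$.

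**Theorem 3** *There is $\eta_0=\eta_0(d,m,K)>0$ such that, if $\|\theta\|_\infty\le\eta_0$, the following hold.*

*(i) For $\hat u=\hat u_{\rm ROF}$ or $\hat u_{\rm LSE}$, one has $n^{-d}\|\hat u-V(\cdot/n)\|_2^2=O(1/n)$.*

*(ii) There is a $\mathcal C^1$ function $\bar H:[-K,K]^d\to\mathbb R$, depending on $\theta$ but not on $V$, such that $\|\hat u_{\rm ICE}-U(\cdot/n)\|_\infty\to0$, where $U$ is the unique $K$-Lipschitz viscosity solution of*

$$U=V+\bar H(\operatorname{grad}U).\tag{8}$$

*(iii) If $d\ge2$ and $\theta$ depends only on $x_1$, then for $|b|\le K$,*

$$\bar H(be_2)=\gamma_0(b)\langle\theta^3\rangle+O(\|\theta\|_\infty^4),$$

*with a constant depending on $d,m,K$. Moreover,*

$$\gamma_0(0)=\frac1{12d^2},\qquad\lim_{b\to\infty}\gamma_0(b)=\frac1{12(d-1)^2}.$$

In particular, if $K$ is large, $\bar H$ is nonconstant for every small enough nonzero multiple of a stripe pattern with $\langle\theta^3\rangle\ne0$.

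**Proof** (i) Take $\eta_0\le m^{-d}$. Splitting $\Omega$ into blocks of side $m$, on which $\theta$ has zero sum, gives $|\sum\theta u|\le TV(u)$ for all $u$. Comparing the ROF energies of $\hat u_{\rm ROF}$ and $V_n=V(\cdot/n)$ then yields

$$\|\hat u_{\rm ROF}-V_n\|_2^2\le4\,TV(V_n)\le4dKn^{d-1}.$$

For TV-LSE, we use the known bound $\|\hat u_{\rm LSE}-\hat u_{\rm ROF}\|_2^2\le\sigma^2n^d$ (see [6]). Indeed, integration by parts shows that $-(u-\hat u_{\rm ROF})\cdot\operatorname{grad}\log\pi(u)$ has mean $n^d$ under $\pi$. By strong convexity, this quantity is at least $\|u-\hat u_{\rm ROF}\|_2^2/\sigma^2$, and Jensen's inequality concludes.

(ii) For $P\in[-K,K]^d$, we seek a number $\bar H(P)$ and an $m$-periodic function $\chi_P$ of zero mean such that

$$\forall x,\quad\theta(x)+H_0\big((P\cdot e+\nabla_e\chi_P(x))_{e}\big)=\bar H(P).\tag{9}$$

For $\theta=0$, the zero pair is a solution by Lemma 1. The linearized map is $(\chi,c)\mapsto Q\chi-c$ for an irreducible generator $Q$, so it is invertible. The implicit function theorem and compactness in $P$ give, for small $\eta_0$, a locally unique solution. It is $\mathcal C^1$ in $P$ and of size $O(\|\theta\|_\infty)$.

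Let $u_n=D(v_n)$. Since $L_\infty=1$ and $D$ commutes with translations, the $u_n$ are uniformly bounded and

$$|u_n(x+mz)-u_n(x)|\le Km\|z\|_1/n\qquad(z\in\mathbb Z^d).$$

Let $\overline U(X)$ and $\underline U(X)$ be the upper and lower limits of $u_n(x)$ as $n\to\infty$ and $x/n\to X$. By the last inequality, both are $K$-Lipschitz.

Suppose that $\psi$ is smooth and that $\overline U-\psi$ has a strict local maximum at $X$. Then $P=\operatorname{grad}\psi(X)$ lies in $[-K,K]^d$. Along a subsequence, the functions

$$u_n(x)-\psi(x/n)-\chi_P(x)/n$$

have local maxima at points $x^n$ with $x^n/n\to X$ and $u_n(x^n)\to\overline U(X)$. At these points, $n\nabla_eu_n\le P\cdot e+\nabla_e\chi_P+o(1)$. By (3), Lemma 1 and (9),

$$u_n(x^n)=V(x^n/n)+\theta(x^n)+H_{1/n}(n\nabla u_n(x^n))\le V(X)+\bar H(P)+o(1).$$

Hence $\overline U$ is a viscosity subsolution of (8). In the same way, $\underline U$ is a supersolution.

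Let $(X,Y)$ maximize $\overline U(X)-\underline U(Y)-\|X-Y\|_2^2/\delta$, the functions being extended periodically. The two viscosity inequalities hold there with the same $P$. Subtracting them gives

$$\max(\overline U-\underline U)\le V(X)-V(Y),$$

and the right-hand side tends to 0 with $\delta$. Thus $\overline U=\underline U$, which gives uniform convergence. The same comparison proves uniqueness.

(iii) By uniqueness in (9), $\chi_{be_2}$ depends only on $x_1$. Lemma 6 applies with $h=\bar H(be_2)-\theta$. It first gives $\bar H(be_2)=O(\|\theta\|_\infty^3)$, and then the stated expansion. The law defining $\gamma_0(0)$ is a Gamma law of shape 2 and rate $2d$. As $b\to\infty$, the law defining $\gamma_0(b)$ converges, with its moments, to the Gamma law of shape 2 and rate $2(d-1)$. For rate $a$, one has $\kappa_1=2/a$ and $\kappa_3=4/a^3$, which gives the two values. □

A simple example shows the transport at work. Let $d=2$, so that $\gamma_0$ goes from $1/48$ to $1/12$. Take faint stripes, with one bright column in every three. By (iii), we can choose $b>0$ and their contrast so that $\delta=\bar H(be_2)-\bar H(0)>0$. Now draw a bright line, one pixel wide, across the stripes. For any multiple $n$ of 3, the image

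$$u=\bar H(be_2)+\varepsilon\big(\chi_{be_2}-b|x_2|\big)$$

satisfies $T(u)\le\theta+8\cdot\mathbf 1_{\{x_2=0\}}+o(1)$ as $\varepsilon\to0$. Off the line this follows from (9) and monotonicity, and on the line from $|H_\varepsilon|<4$. Also $T(\bar H(0)+\varepsilon\chi_0)=\theta+o(1)$. Lemma 2 therefore gives, uniformly in $n$,

$$D\big(\theta+8\cdot\mathbf 1_{\{x_2=0\}}\big)(x)-D(\theta)(x)\ge\delta-b\varepsilon|x_2|-o(1).$$

On a large grid, the line brightens a number of rows of order $\lambda^2/\sigma^2$ by at least $\delta/2$. A nonexpansive denoiser can do so on at most $(16/\delta)^2$ rows, whatever $\sigma$ is.

These long-range effects concern small $\sigma/\lambda$, and we have not estimated the constant $c$ of Theorem 1. They are compatible with the experiments of [4], where $\lambda/\sigma$ is close to 2. At any fixed ratio, Theorem 1 gives an explicit stability bound independent of the image size. It would be interesting to know the best constant in Theorem 2 (ii), and whether random textures produce the same transport.
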